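# How EXP3 Forgets: Switching Regret under Multi-User Delayed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential weighting is the standard tool for adversarial bandits, and it is usually combined with weight sharing or restarts when the best arm can change. The algorithm MUD-EXP3 of Li et al. has neither, and its guarantee concerns a fixed arm. Yet it adapts to changes in their simulations. We ask whether the unmodified algorithm provably tracks the best arm, and show that it does when mean losses are bounded away from zero. Take $M$ users, a fixed number of arms, bounded delays and the original learning rate. Suppose there are $2\le S\le T^{1/2-\epsilon}$ equally long stationary segments, and the best arm has a fixed margin and changes at every boundary. We prove that the regret against the changing best arm is
$$\Theta\!\left(\frac{MT\ln S}{\ln T\cdot\ln\ln T\cdot\ln\ln\ln T\cdots}\right),$$
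where the product runs over all iterated logarithms that exceed one. Against adaptive adversaries, the upper bound holds up to a factor $2^{O(\log^*T)}$. Both results appear to be new even for one user without delay, which is the textbook loss-based EXP3. With full information, the same update has linear regret after a single change.

## I. Introduction

A recommender often shows one item to many users and hears back from each at a different time. Li, Guo, Li, Wang and Jia [1] model this as an adversarial bandit with multi-user delayed feedback. Their algorithm, MUD-EXP3, adds every report to an importance-weighted loss total and samples arms by exponential weights.

Their motivation is an audience whose preferences change, and their experiments redraw the loss distributions up to a hundred times. They observe that the best fixed arm is a weak benchmark there and that MUD-EXP3 adjusts to the changes. Their theorems concern only the best fixed arm, so they do not explain this. The algorithm never discounts a report and its estimates are unbiased. One would therefore expect an arm that was bad for $T/2$ rounds to need order $T$ rounds to recover. This leads to our question: *does MUD-EXP3 forget by itself, and at what rate?*

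It does, because of the skewness of its estimates. An arm that is not pulled is charged nothing, so it steadily gains on the leader. When it is finally pulled, the importance weight makes its deficit jump to roughly the exponential of its current value. The expected deficit grows linearly, but this expectation is carried by rare, enormous jumps. At a given round, a bad arm is usually much closer to the leader than its true losses warrant.

Our contributions are as follows.

- For every adaptive adversary with mean losses bounded away from zero, we prove that MUD-EXP3 has sublinear regret against comparators with polynomially many switches (Theorem 1).
- For piecewise-stationary losses, we determine this regret up to constant factors (Theorem 2). The lower bound holds in every environment whose best arm keeps changing by a fixed margin. The constants do not depend on the numbers of arms and users, or on the delays.
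- We show that the positivity assumption cannot be dropped and that the permitted number of switches has the right exponent (Proposition 1).
- We apply the results to the benchmark of [1], and show that loss-based EXP3 is not a mean-based learner.

Section II reviews earlier work. Sections III and IV give the model and the algorithm, and Section V contains the analysis. Section VI gives applications and Section VII concludes. The longer proofs are in the Appendix.

## II. Related Work

### A. Tracking the Best Arm

Auer et al. [2] introduced EXP3. They also gave EXP3.S, which uses the weight sharing of Herbster and Warmuth [4] to obtain switching regret $O(\sqrt{SNT\ln(NT)})$ with $N$ arms. Besbes et al. [5] restart EXP3 periodically. Neu [6] combines weight sharing with implicit exploration, and Zhang [7] adds interval subroutines to EXP3.S to handle unknown $S$. Each of these tracking methods forgets by design.

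### B. Unmodified EXP3

We study the loss-based version without forced exploration [3]. Its estimates are known to fluctuate heavily, and Neu [6] illustrates this in an experiment with one change. An exercise of Lattimore and Szepesvári [8, Ch. 11] shows that its realized regret can be linear with constant probability. Proposition 1(b) adapts that construction. Braverman et al. [9] define mean-based learners, which rarely play an arm that is far behind in cumulative reward. Versions of EXP3 with forced exploration are mean-based [9], [10].

### C. Delayed Feedback

Regret against a fixed arm under delays is studied in [11]–[14], and under evolving observations in [15]. Our Lemma 1 uses two ideas from this literature: multiplicative stability of the sampling distribution [11], [12], and comparison with weights that receive all feedback at once [13], [14].

### D. Discussion

We know of no earlier $o(T)$ bound on the switching regret of unmodified EXP3. Algorithms designed for tracking have far better rates. Our aim is to determine what the plain algorithm does. We use no lemma from [1], whose proofs assume that at most $M$ reports arrive in a round; this can fail when delays vary.

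## III. Problem Formulation

There are $N\ge2$ arms, $M$ users and $T$ rounds. Let $\mathcal F_t$ contain all actions, losses and delays up to round $t$, whether reported or not. In round $t$ the environment chooses losses $l_i^j(t)\in[0,1]$ and the player chooses an arm $A_t$. These choices are conditionally independent given $\mathcal F_{t-1}$. The environment then chooses arbitrary delays $d_t^j\in\{0,\dots,d\}$, and user $j$ reports $l^j_{A_t}(t)$ at the end of round $t+d_t^j$. Put
$$\bar l_i(t)=\frac1M\sum_{j}l_i^j(t),\qquad \mu_i(t)=\mathbb E[\bar l_i(t)\mid\mathcal F_{t-1}].$$
The *switching regret* is
$$\mathcal R_S=\max_{(i_t)}\ \mathbb E\sum_{t=1}^T\sum_{j=1}^M\big(l^j_{A_t}(t)-l^j_{i_t}(t)\big),$$
where the maximum is over deterministic arm sequences with at most $S$ constant pieces. The regret in [1] is $\mathcal R_1$. We assume that, for a constant $c>0$,
$$\mu_i(t)\ge c\quad\text{for all }i,t.\tag{A}$$
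Feeding the algorithm $(1+l)/2$ in place of $l$ enforces (A) for arbitrary losses, at the cost of a factor 2 in the regret.

An environment is *piecewise stationary* if the rounds form segments $I_1,\dots,I_S$ of length $L=T/S$, and within each segment the conditional law of $\bar l(t)$ given $\mathcal F_{t-1}$ is one fixed law. Let $a_s$ be a best arm in $I_s$. A pair $s'<s$ is a *$\Delta$-reversal* if:

- in $I_s$, the mean loss of $a_s$ is at least $\Delta$ below that of every other arm;
- in $I_{s'}$, the mean loss of $a_s$ is at least $\Delta$ above that of $a_{s'}$.

Define
$$\Lambda_\Delta=\frac1S\sum_{\Delta\text{-reversals }(s',s)}\frac1{s-s'}.$$

Our rates involve the function given by $\Pi(x)=1$ for $x\le e$ and $\Pi(x)=\ln x\cdot\Pi(\ln x)$ for $x\ge e$. Its logarithmic derivative $\psi(x)=x\Pi'(x)/\Pi(x)$ satisfies $\psi(x)=(1+\psi(\ln x))/\ln x$ for almost every $x>e$. By induction,
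$$0\le\psi(x)\le\min\{1,\,2/\ln x\}\qquad(x>1).\tag{1}$$
Hence $\Pi(\theta x)\ge\theta\,\Pi(x)$ for $0<\theta\le1$. For large $T$ we also have $\Pi(T^\theta)\ge\theta^2\Pi(T)$ and $\ln T\ln\ln T\le\Pi(T)\le\ln^2T$.

Finally, let $\sigma(x)=\int_1^x\frac{dz}{z\Pi(z)}$. Then $\sigma(x)=1+\sigma(\ln x)$ for $x\ge e$, and $\lceil\sigma(x)\rceil=\log^*x$.

## IV. Algorithm

### A. Multi-User Delayed EXP3

MUD-EXP3 [1], with learning rate $\eta$, draws $A_t$ from
$$p_i(t)\propto e^{-Y_i^o(t)},\qquad Y_i^o(t)=\eta\sum_{(s,j):\,s+d_s^j<t}\frac{\mathbb 1\{A_s=i\}\,l_i^j(s)}{p_i(s)}.$$
Write $\gamma=M\eta$. We assume that, for a constant $\epsilon>0$,
$$\gamma(N+d)\le\delta:=T^{-\epsilon},\qquad S\le\gamma T^{1-\epsilon}.\tag{B}$$
For fixed $N$ and $d$, the tuning in [1] gives $\gamma=\Theta(T^{-1/2})$. Then (B) covers $S\le T^{1/2-2\epsilon}$ for any $\epsilon<1/4$.

Throughout, $C$ and the implied constants depend only on $c$, $\epsilon$ and, in lower bounds, $\Delta$. The horizon is large in terms of these. The symbol $\Xi$ denotes a factor $C^{\log^*T}$, so every fixed power of $\Xi$ is $o(\ln\ln T)$. Both $C$ and $\Xi$ may change from line to line.

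### B. Depth and Stake

For the analysis, we also count the reports still in transit:
$$Y_i(t)=\gamma\sum_{s<t}\frac{\mathbb 1\{A_s=i\}\,\bar l_i(s)}{p_i(s)},\qquad V(t)=\sum_ie^{-Y_i(t)},\qquad q_i(t)=\frac{e^{-Y_i(t)}}{V(t)}.$$
Here $Y_i(t)=0$ for $t\le1$. Put
$$B_i(t)=Y_i(t)-Y_i(t-d),\qquad b_t=\ln\frac{V(t)}{V(t+1)},\qquad\lambda_t=\sum_ip_i(t)\mu_i(t).$$

Fix an arm $a$, and call a round with $A_t=a$ a *pull*. Define the *depth* $X_t=\ln(\gamma/q_a(t))$ and the *stake* $r_t=\gamma/p_a(t)$. Both are $\mathcal F_{t-1}$-measurable, and $X_t\ge\ln\gamma\ge-\ln T$. A pull has conditional probability $\gamma/r_t$, and
$$X_{t+1}=X_t-b_t+J_t,\qquad J_t=\mathbb 1\{A_t=a\}\,\bar l_a(t)\,r_t,\qquad\mathbb E[J_t\mid\mathcal F_{t-1}]=\gamma\mu_a(t).\tag{2}$$

## V. Regret Analysis

The central quantity is the expected number $H(x)$ of pulls with stake at least $x$. Such a pull typically happens at depth about $\ln x$. To get there, the arm needs an earlier pull with stake about $\ln x$ or more. Thus $xH(x)$ is comparable to $H(\ln x)$, and iterating this relation produces $\Pi$.

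### A. Regret in Adversarial Environments

Lemmas 1 and 2 control the delays, and Lemma 3 reduces regret to depth. Lemmas 4 and 5 count pulls. Lemma 6 turns that count into the depth bound needed for Theorem 1.

**Lemma 1.** *For all $i$ and $t$:*

*(a) $0\le b_t\le4\gamma$ and $q_i(t)\le e^{4\delta}p_i(t)$.*

*(b) $p_i(t)\le e^{B_i(t)}q_i(t)$, $\ p_i(t)\le2q_i(t-d)$, and $p_i(t)\le2p_i(s)$ for $t-d\le s\le t$.*

*(c) $|\mathbb E[b_t\mid\mathcal F_{t-1}]-\gamma\lambda_t|\le C\gamma\delta$. In particular, $\mathbb E[b_t\mid\mathcal F_{t-1}]\ge c\gamma/2$.*

*Proof.* We have $Y_i(t-d)\le Y_i^o(t)\le Y_i(t)$. So $V^o(t)=\sum_ie^{-Y^o_i(t)}$ lies between $V(t)$ and $V(t-d)$. Writing $A=A_t$ and omitting the argument $t$,
$$1-e^{-b_t}=q_A\big(1-e^{-\gamma\bar l_A/p_A}\big).\tag{3}$$

(a) Suppose $b_s\le4\gamma$ for all $s<t$. Then $q_i(t)/p_i(t)\le V(t-d)/V(t)\le e^{4\delta}$. Hence (3) is at most $2\gamma$, which gives $b_t\le4\gamma$.

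(b) The first two bounds follow from $p_i(t)\le e^{-Y_i(t-d)}/V(t)$ and (a). For the third, $p_i(t)/p_i(s)\le V^o(s)/V^o(t)\le V(s-d)/V(t)\le e^{8\delta}$.

(c) By (3) and (a), $b_t\le\gamma\bar l_A+C\gamma\delta$. Conversely, $1-e^{-z}\ge z/(1+z)$ gives $b_t\ge\gamma\bar l_Aq_A/(p_A+\gamma)$. Therefore
$$\mathbb E[\gamma\bar l_A-b_t\mid\mathcal F_{t-1}]\le\gamma\sum_i(p_i+\gamma-q_i)^+\le\gamma\Big(N\gamma+\sum_ip_iB_i\Big),$$
where we used $q_i\ge p_i(1-B_i)$. Finally, (b) gives $\sum_ip_iB_i\le\gamma\sum_{s=t-d}^{t-1}p_{A_s}(t)/p_{A_s}(s)\le2\gamma d$. ∎

Let $\tau=\sqrt\delta$, and call round $t$ *clean* if $B_a(t)\le\tau$. This event lies in $\mathcal F_{t-1}$. It fails with probability at most $\tau$, since $\mathbb EB_a(t)\le\delta$. By Lemma 1,
$$r_t\le2e^{X_t}\ \text{ always},\qquad|X_t-\ln r_t|\le\tau\ \text{ in clean rounds}.\tag{4}$$

**Lemma 2.** *There are a constant $K\ge1$ and an event $\mathcal G$ of probability at least $1-T^{-2}$ on which:*

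*(a) every pull satisfies $X_{t+1}\le K\max\{1,r_t\}$;*

*(b) $\sum_{t=s}^{u-1}b_t\ge c\gamma(u-s)/4-1$ for all $1\le s\le u\le T+1$.*

*Proof.* Let $k=\lceil4/\epsilon\rceil$ and $z=2^m$ with $m\ge1$. The variables $J_s\mathbb 1\{r_s\le z\}/z$ lie in $[0,1]$. Over $s\in[t-d,t]$, their conditional means sum to at most $\delta/z$. By the Chernoff bound for adapted variables, their sum reaches $k$ with probability at most $(e\delta/(kz))^k\le T^{-4}2^{-m}$. Exclude these events for all $t$ and $m$.

For a pull at $t$, choose $z$ between $2\max\{1,r_t\}$ and $4\max\{1,r_t\}$. Lemma 1(b) gives $r_s\le z$ on $[t-d,t]$ and $X_{t-d}\le\ln(2r_t)\le z$. Thus $X_{t+1}\le(k+1)z$, which proves (a) with $K=4(k+1)$.

For (b), apply the Azuma–Hoeffding inequality with Lemma 1(a) and (c). A sum of $m$ terms fails the bound with probability at most
$$\exp\big(-2(c\gamma m/4+1)^2/(16\gamma^2m)\big)\le e^{-c/(8\gamma)}.$$
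Since $\gamma\le T^{-\epsilon}$, a union bound finishes the proof. ∎

From now on, $I=[u,v)$ is an interval of rounds and $n=\gamma|I|$.

**Lemma 3.** $\ \gamma\,\mathbb E\big[\sum_{t\in I}(\lambda_t-\mu_a(t))\mid\mathcal F_{u-1}\big]\le\min\{X_u^+,n\}+\ln T+C\delta n$.

*Proof.* By (2) and Lemma 1(c), the left side is at most $\mathbb E[X_u-X_v\mid\mathcal F_{u-1}]+C\delta n$, and $X_v\ge-\ln T$. The left side is also at most $n$. ∎

For an event $\mathcal A\in\mathcal F_{u-1}$, write $\mathbb E_{\mathcal A}[\,\cdot\,]=\mathbb E[\mathbb 1_{\mathcal A}\,\cdot\,]$ and
$$H(x)=H_{I,\mathcal A}(x)=\mathbb E_{\mathcal A}\#\{t\in I:A_t=a,\ r_t\ge x\}=\gamma\,\mathbb E_{\mathcal A}\sum_{t\in I}\frac{\mathbb 1\{r_t\ge x\}}{r_t}.$$
We write $H_I$ when $\mathcal A$ is the whole space. The function $H$ is nonincreasing, $H(x)\le n\mathbb P(\mathcal A)/x$, and $\int_0^\infty H\le n$. The expected number of unclean pulls with stake at least 1 is at most $\tau n$. Put $\mathcal E=1+\tau n$.

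For a nondecreasing function $f$, define its upward and downward flows by
$$U(f)=\mathbb E_{\mathcal A}\sum_{t\in I}\big[f(X_{t+1})-f(X_t-b_t)\big],\qquad D(f)=\mathbb E_{\mathcal A}\sum_{t\in I}\big[f(X_t)-f(X_t-b_t)\big].$$
All terms are nonnegative, only pulls contribute to $U$, and
$$U(f)-D(f)=\mathbb E_{\mathcal A}[f(X_v)-f(X_u)].\tag{5}$$

**Lemma 4.** *Let $x\ge e$, $y=\ln x$ and $f_\pm(X)=(1-e^{y\pm2\tau-X})^+$. Put*
$$Q(x)=\gamma\,\mathbb E_{\mathcal A}\sum_{t\in I}\lambda_t\frac{x}{r_t}\mathbb 1\{r_t\ge x\}.$$
*Then $U(f_+)-C\mathcal E\le Q(x)\le U(f_-)+C\mathcal E$.*

*Proof.* Consider a clean round. If $r_t\ge x$, then $X_t-b_t\ge y-2\tau$. Its term in $D(f_-)$ is then
$$e^{y-2\tau-X_t}(e^{b_t}-1)\ge e^{-3\tau}b_tx/r_t.$$
Its term in $D(f_+)$ vanishes unless $X_t>y+2\tau$, which forces $r_t\ge x$. In that case the term is at most $e^{y+2\tau-X_t}(e^{b_t}-1)\le e^{4\tau}b_tx/r_t$.

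Unclean rounds contribute at most $4\tau n$ to $D(f_+)$ and to $Q(x)$. Lemma 1(c) now gives $D(f_+)-C\tau n\le Q(x)\le D(f_-)+C\tau n$. By (5), $|U(f_\pm)-D(f_\pm)|\le1$. ∎

**Lemma 5.** *For $1\le x\le T$, we have $xH(x)\le\Xi\,\big(\mathcal E+n\mathbb P(\mathcal A)/\Pi(x)\big)$.*

*Proof.* Suppose $y=\ln x\ge2K$, and put $z=y/(2K)\ge1$. Each term of $U(f_-)$ is at most 1, and a nonzero term requires a pull with $X_{t+1}>y/2$. On $\mathcal G$ such a pull has $r_t\ge z$. Since $Q(x)\ge cxH(x)$, Lemma 4 gives
$$xH(x)\le C\big(\mathcal E+H(z)\big).$$
By (1), $z\Pi(z)\ge y\Pi(y)/(4K^2)=\Pi(x)/(4K^2)$. Also $\log^*z\le\log^*x-1$. Induction therefore proves the claim with the factor $C^{1+\log^*x}$. The base case $x<e^{2K}$ follows from $xH(x)\le n\mathbb P(\mathcal A)$. ∎

**Lemma 6.** *Let $T^{\epsilon/4}\le x\le\gamma T$, $\kappa=c/(4K)$ and $W_m=\{t<u:\gamma(u-t)\le2^{m+1}x\}$. Then*
$$\mathbb P(X_u>x)\le T^{-2}+\sum_{m\ge0:\ 2^mx\le\gamma T}H_{W_m}(\kappa2^mx)\le\frac{\Xi\,\ln(e\gamma T/x)}{\Pi(T)}.\tag{6}$$

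*Proof.* Since $X_1=\ln(\gamma N)<0$, the event $X_u>x$ requires a pull before $u$. Let $t$ be the last one. On $\mathcal G$,
$$x<X_u\le K\max\{1,r_t\}+1-c\gamma(u-t-1)/4.$$
Hence $r_t\ge\kappa\max\{x,\gamma(u-t)\}$. Choose $m$ so that this maximum lies in $[2^mx,2^{m+1}x)$. The pull is then counted in the $m$-th term, which proves the first inequality.

By Lemma 5, each term is at most $\Xi\,(x^{-1}+\tau+1/\Pi(\kappa x))\le\Xi/\Pi(T)$. This proves the second. ∎

In particular, with $Z=T^{\epsilon/4}$, every arm and every round satisfy
$$\mathbb P(X_u>Z)\le\Xi/\ln\ln T=o(1).\tag{7}$$

**Theorem 1.** *Under (A) and (B), for every adaptive environment, MUD-EXP3 satisfies*
$$\mathcal R_S\le C^{\log^*T}\,\frac{MT\ln(eS)}{\Pi(T)}=o(MT).$$

The proof is in Appendix A.

### B. Regret in Piecewise-Stationary Environments

Lemma 5 loses a constant each time it takes a logarithm. Within a stationary segment we can identify that constant. Lemma 7 gives the precise recursion, and Lemma 8 solves it.

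Let $I=[u,v)$ lie in one segment, and let $\mu_*$ be the best mean there. Let $\ell$ have the law of $\bar l_a(t)$ in that segment, with mean $\mu_a$, and put $\rho=\mu_a/\mu_*\in[1,1/c]$.

Take $\mathcal A$ to be the event that the segment's *best* arm has depth at most $Z$ in round $u$. By (7), $\mathbb P(\mathcal A^c)\le\Xi/\ln\ln T$. Put $\mathcal E'=Z+\tau n$ and $\mathcal E''=\mathcal E'\ln^4T$. Since $\lambda_t\ge\mu_*$, Lemma 3 applied to the best arm gives
$$\gamma\,\mathbb E_{\mathcal A}\sum_{t\in I}|\lambda_t-\mu_*|\le C\mathcal E',\qquad\text{and hence}\qquad|Q(x)-\mu_*xH(x)|\le C\mathcal E'.\tag{8}$$

**Lemma 7.** *Let $x$ exceed a sufficiently large constant. Put $y=\ln x$, $y_-=y-2\ln y-2$ and $y_+=y+\ln y+2$. Then*
$$\mu_*xH(x)\le\mathbb E\big[H(y_-/\ell);\ \ell\ge y_-/y^2\big]+H(y^2)+C\mathcal E',$$
$$(\mu_*x+1)H(x)\ge(1-1/y)\,\mathbb E\big[H(y_+/\ell);\ \ell\ge y_+/y^2\big]-C\mathcal E'.$$

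*Proof.* The loss $\bar l_a(t)$ is independent of $(\mathcal F_{t-1},A_t)$. So the two expectations count, on $\mathcal A$, the pulls with $J_t\ge y_\pm$ and $\bar l_a(t)\ge y_\pm/y^2$.

A pull contributing to $U(f_-)$ has $X_{t+1}>y-1\ge K$, and hence $r_t\ge1$ on $\mathcal G$. Unclean pulls and the complement of $\mathcal G$ therefore contribute at most $\mathcal E$. Pulls with $r_t\ge y^2$ contribute at most $H(y^2)$. Every remaining pull has $X_t\le2\ln y+1$, so $J_t\ge y_-$ and $\bar l_a(t)\ge y_-/y^2$. Lemma 4 and (8) give the first inequality.

Now take a clean pull with $J_t\ge y_+$ and $r_t<x$. It has $-\tau\le X_t\le y+\tau$ and $X_{t+1}\ge y+2\tau+\ln y$. It therefore contributes at least $1-1/y$ to $U(f_+)$. Requiring cleanness and $r_t<x$ discards at most $\tau n+H(x)$ pulls in expectation. Lemma 4 and (8) give the second inequality. ∎

**Lemma 8.** *For $\ln T\le x\le T$, we have $x\Pi(x)H(x)\le C(n+\mathcal E'')$. If $I$ is a whole segment and $\mu_a\ge\mu_*+\Delta$, then also $x\Pi(x)H(x)\ge n/C$.*

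The proof is in Appendix B.

**Theorem 2.** *Under (A) and (B), in every piecewise-stationary environment and for every fixed $\Delta>0$,*
$$\frac{MT\,\Lambda_\Delta}{C\,\Pi(T)}\le\mathcal R_S\le\frac{C\,MT\ln(eS)}{\Pi(T)}.$$
*Suppose also that $S\ge2$, that each $a_s$ is best by a margin of at least $\Delta$, and that $a_{s+1}\ne a_s$ for all $s$. Then*
$$\mathcal R_S=\Theta\big(MT\ln S/\Pi(T)\big).$$

The proof is in Appendix C.

### C. Necessity of the Assumptions

**Proposition 1.** *Let $N=2$, $d=0$ and $2T^{\epsilon-1}\le\gamma\le T^{-\epsilon}/2$. There is a piecewise-stationary environment with $\mathcal R_S=\Omega(MT)$ in each of the following cases:*

*(a) $S\ge\gamma T$, even with all losses in $[1/2,1]$;*

*(b) $S=2$, if zero losses are allowed.*

The proof is in Appendix D.

## VI. Applications

### A. Recommendation with Redrawn Preferences

The benchmark in [1] uses equal segments and truncated Gaussian losses with random parameters. Their standard deviations lie in $[0.1,0.2]$, so (A) holds.

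Fix $N$, and let the parameters be drawn independently and identically for all arms and segments. Choose $\Delta$ so that a segment's best arm has margin $\Delta$ with probability at least $1/2$. By symmetry, each pair $s'<s$ is a $\Delta$-reversal with probability at least $\frac14(1-1/N)\ge\frac18$. Hence $\mathbb E\Lambda_\Delta=\Omega(\ln S)$. For $S\ge2$ satisfying (B), Theorem 2 gives expected regret $\Theta(MT\ln S/\Pi(T))$.

The average loss per user and round therefore tends to $\mathbb E\min_i\mu_i$. For the best fixed arm it tends to the larger value $\mathbb E\mu_1$ as $S$ grows. This agrees qualitatively with the adaptation reported in [1], and with its deterioration as changes become more frequent. Our results are asymptotic, and we make no numerical claim at the horizon used there.

### B. Mean-Based Learning

Let two arms have losses $(1/2,1)$ for $T/2$ rounds and $(1,1/2)$ afterwards, with one user and no delay. Full-information exponential weights favors arm 1 until the end, so its switching regret is at least $T/8$. By Theorem 2, the same rule with bandit estimates has switching regret $\Theta(T/\Pi(T))$.

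During rounds $T/2<t\le3T/4$, arm 2 trails by at least $T/8$ in cumulative loss. A mean-based learner [9] plays it there with probability $o(1)$. Loss-based EXP3 plays it in all but $o(T)$ of these rounds, in expectation. It is therefore not mean-based, and results on exploiting mean-based learners do not automatically apply to it.

## VII. Conclusion

Importance weighting alone makes MUD-EXP3 forget. Under (A) and (B), the algorithm tracks polynomially many changes against any adversary. Its regret in piecewise-stationary environments with a changing best arm has the exact order $MT\ln S/\Pi(T)$. We have not determined whether the factor $C^{\log^*T}$ in Theorem 1 is necessary, and we have not analyzed the restarting variant AMUD-EXP3.

## Appendix

### A. Proof of Theorem 1

Suppose that, for some $\beta\ge1$, all arms and rounds satisfy
$$\mathbb P(X_u>x)\le\beta\ln(e\gamma T/x)/\Pi(T)\qquad\text{for }T^{\epsilon/2}\le x\le\gamma T.\tag{9}$$
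Integrating gives
$$\mathbb E\min\{X_u^+,n\}\le T^{\epsilon/2}+\beta n\ln(e^2\gamma T/n)/\Pi(T).$$
Apply Lemma 3 to each constant piece $I$ of the comparator. By concavity, $\sum_I|I|\ln(e^2T/|I|)\le T\ln(e^2S)$. Thus
$$\frac{\mathcal R_S}{M}\le\frac{\beta T\ln(e^2S)}{\Pi(T)}+\frac{S(T^{\epsilon/2}+\ln T)}{\gamma}+C\delta T.\tag{10}$$
By (B), the last two terms are $O(T^{1-\epsilon/2})$. Lemma 6 supplies (9) with $\beta=\Xi$. The resulting bound is $o(MT)$ because $\ln(eS)/\Pi(T)=O(1/\ln\ln T)$. ∎

### B. Proof of Lemma 8

*Step 1: the shape of $H$.* Let
$$g(x)=\frac{\rho^{\sigma(x)}}{x\Pi(x)},\qquad h=H/g.$$
For $x\ge e$ and $y=\ln x$, we have the exact identity $\mu_*xg(x)=\mu_ag(y)$.

By (1), the derivative of $\ln(zg(z))$ with respect to $\ln z$ is $O(1/\ln z)$. Hence, for $y/2\le z\le y^2$,
$$zg(z)=yg(y)\big(1+O(|\ln(z/y)|/\ln y)\big).$$
Substitute $z=y_\pm/\ell$. Since $\ell\ln(1/\ell)\le1$, $\ \mathbb E[\ell;\ell<y_\pm/y^2]\le2/y$ and $\mu_a\ge c$, we obtain
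$$\mathbb E\big[g(y_\pm/\ell);\ \ell\ge y_\pm/y^2\big]=\big(1+O(1/\ln y)\big)\mu_ag(y).$$
Also $g(y^2)=O(g(y)/y)$.

Divide the inequalities of Lemma 7 by $\mu_*xg(x)$, which is at least $c/\ln^2T$ for $x\le T$. For suitable constants $x_0,C_1$ and all $x_0\le x\le T$,
$$\Big(1-\frac{C_1}{\ln y}\Big)\inf_{[y/2,\,y^2]}h-C\mathcal E'\ln^2T\ \le\ h(x)\ \le\ \Big(1+\frac{C_1}{\ln y}\Big)\sup_{[y/2,\,y^2]}h+C\mathcal E'\ln^2T.\tag{11}$$
Enlarge $x_0$ so that $x\ge x_0$ implies $\ln y\ge4C_1$, $\ \ln\ln(y^2)\le\frac12\ln y$, $\ y^2\le x/2$ and $y_+/y^2\le c/2$. Put $x_1=e^{2x_0}$.

Iterate (11) until the argument enters $[x_0,x_1]$. It cannot skip this interval, since $x>x_1$ implies $y/2>x_0$. Each step at least halves the double logarithm of the argument. So there are at most $\ln T$ steps, and the relative errors $C_1/\ln y$ sum to at most $1/2$. Therefore
$$\tfrac12\inf_{[x_0,x_1]}h-C\mathcal E'\ln^3T\le h(x)\le2\sup_{[x_0,x_1]}h+C\mathcal E'\ln^3T.$$

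On $[x_0,x_1]$, the function $g$ lies between two positive constants, and $H(x_1)\le H\le H(x_0)$. Since $\mathbb P(\ell\ge c/2)\ge c/2$ and $H$ is nonincreasing, the second inequality of Lemma 7 gives
$$H(x)\ge H(\ln^2x)/(Cx)-C\mathcal E'.$$
A bounded number of applications yields $H(x_1)\ge H(x_0)/C-C\mathcal E'$. We conclude that
$$H(x_0)/C-C\mathcal E'\ln^3T\le h(x)\le CH(x_0)+C\mathcal E'\ln^3T\qquad(x_0\le x\le T).\tag{12}$$

*Step 2: the upper bound.* Put $\omega=\rho^{\sigma(T)}H(x_0)$. For $\ln T\le x\le T$, we have $c\rho^{\sigma(T)}\le\rho^{\sigma(x)}\le\rho^{\sigma(T)}\le\ln T$. So (12) gives
$$\omega/C-C\mathcal E''\le x\Pi(x)H(x)\le C\omega+C\mathcal E''.\tag{13}$$
Integrate the left inequality against $dx/(x\Pi(x))$, which has total mass 1 on $[\ln T,T]$. Since $\int H\le n$, we get $\omega\le C(n+\mathcal E'')$. The right inequality now proves the upper bound.

*Step 3: the lower bound.* Here $n=\gamma L\ge T^\epsilon$, so $\mathcal E''=o(n)$. By (13), it suffices to show that $\omega\ge n/C$. Note that $1/\rho\le1-\Delta$.

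Let $w=Kx_0+1$ and $f(X)=\min\{X,w+2e^w\}$. By (4), a round with $X_t<w$ contributes exactly $J_t$ to $U(f)$. By Lemma 1(c) and (8), $D(f)\le\mathbb E_{\mathcal A}\sum_{t\in I} b_t\le\mu_*n+o(n)$. By (5), $U(f)-D(f)\le C+\ln T$. Hence
$$\gamma\,\mathbb E_{\mathcal A}\#\{t\in I:X_t<w\}\le n/\rho+o(n)\le(1-\Delta)n+o(n).$$
Together with (7) and $\mathbb P(\mathcal A)=1-o(1)$, this implies
$$\gamma\,\mathbb E_{\mathcal A}\#\{t\in I:w\le X_t\le Z\}\ge\Delta n/2.$$

Now let $f$ be the projection onto $[w-1,Z]$. The last display and Lemma 1(c) give $D(f)\ge c\Delta n/4$.

A nonzero term of $U(f)$ requires $X_{t+1}>Kx_0$, and hence $r_t\ge x_0$ on $\mathcal G$. The term is at most $\min\{r_t,Z\}$. Thus
$$U(f)\le1+x_0H(x_0)+\int_{x_0}^ZH(x)\,dx\le C\omega+o(n).$$
The last step uses (12) and $\int_1^Tg\le\rho^{\sigma(T)}/\ln\rho\le\rho^{\sigma(T)}/\Delta$. By (5), $D(f)\le U(f)+Z$, and $Z=o(n)$. Therefore $\omega\ge n/C$. ∎

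### C. Proof of Theorem 2

*Upper bound.* Let $T^{\epsilon/2}\le x\le\gamma T$, and consider the term of (6) with argument $x'=\kappa2^mx$. Cut $W_m$ at the segment boundaries. There are at most $2+2^{m+1}xT^{-\epsilon}$ pieces.

On each piece $I$, write $H_I=H_{I,\mathcal A}+H_{I,\mathcal A^c}$. Apply Lemma 8 to the first part and Lemma 5 to the second. Since $\Xi\,\mathbb P(\mathcal A^c)=o(1)$ and $\Pi(x')\ge\Pi(T)/C$,
$$x'H_I(x')\le C\gamma|I|/\Pi(T)+C\mathcal E''.$$
The errors $\mathcal E''$ of all the pieces sum to $O(x'T^{-\epsilon/4}\ln^4T)$. Hence $H_{W_m}(x')\le C/\Pi(T)$. So (9) holds with $\beta=C$, and (10) gives the upper bound.

*Lower bound.* Compare with the sequence that plays $a_s$ in $I_s$. Every round then has nonnegative conditional expected regret.

Fix $s$ and put $a=a_s$. For each $\Delta$-reversal $(s',s)$, let
$$x_{s'}=\frac{20}{c}\,\gamma L\,(s-s'+1)\in[\ln T,T].$$
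Call a pull in $I_{s'}$ *fatal* if $r_t\ge x_{s'}$ and $\bar l_a(t)\ge c/2$. Let $F$ count the fatal pulls in all these segments. Since $\mathbb P(\ell\ge c/2)\ge c/2$, Lemma 8 gives
$$\mathbb EF\ge\frac c2\sum_{s'}H_{I_{s'}}(x_{s'})\ge\frac1{C\,\Pi(T)}\sum_{s'}\frac1{s-s'}.$$

A fatal pull at $t\in I_{s'}$ has $J_t\ge10\gamma L(s-s'+1)$. From $t$ to the end of $I_s$, the terms $b_{t'}$ sum to at most $4\gamma L(s-s'+1)$. Since $X_t\ge-\ln T$ and $\gamma L\ge T^\epsilon$, the depth stays above $\gamma L$ from round $t+1$ to the end of $I_s$. By Lemma 1(b), $p_a(t')\le e^{-\gamma L}$ for all such rounds $t'>t+d$.

In any round, a fatal pull has conditional probability at most $\gamma$. Given the history up to the first fatal pull, the expected number of further ones is therefore at most $\gamma d+Te^{-\gamma L}\le1$. It follows that $\mathbb P(F\ge1)\ge\mathbb EF/2$.

On the event $F\ge1$, the conditional expected regret in $I_s$ is at least $M\Delta(L-d)/2\ge M\Delta L/4$. Summing over $s$ gives $\mathcal R_S\ge MT\Lambda_\Delta/(C\,\Pi(T))$.

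For the last assertion, $(s-1,s)$ is a reversal, and so is at least one of any two pairs $(s'-1,s)$ and $(s',s)$. The inner sum is then at least $\sum_{k<s,\ k\text{ odd}}1/k\ge\frac12\ln s$. Hence $\Lambda_\Delta\ge\ln(S!)/(2S)\ge\frac14\ln S$. ∎

### D. Proof of Proposition 1

All users have the same losses, and $p=q$ because $d=0$.

(a) Alternate the losses $(1/2,1)$ and $(1,1/2)$ every $L\le1/\gamma$ rounds. Lemma 1(a) does not use the bound on $S$, and it gives $p_a(t+L)\le e^4p_a(t)$. Let $a$ be the worse arm in round $t$, so that it is the better arm in round $t+L$. The probabilities of playing the worse arm in these two rounds sum to
$$p_a(t)+1-p_a(t+L)\ge e^{-4}.$$
Summing over $t\le T-L$ gives linear regret.

(b) Use losses $(\theta,0)$ in the first half and $(0,1)$ in the second. In the first half, the log-odds $\ln(p_2/p_1)$ after $k$ pulls of arm 1 equal $z_k(\theta)$, where
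$$z_0=0,\qquad z_{k+1}=z_k+\gamma\theta(1+e^{z_k}).$$
Let $k$ be the first index with $z_k(1)\ge\ln(T-1)$. For large $T$ we have $k\ge3$ and $z_3(1/2)\le4\gamma\le z_2(1)$. By monotonicity, $z_k(1/2)\le z_{k-1}(1)<\ln(T-1)$. By continuity, some $\theta\in[1/2,1]$ gives $p_1=1/T$ after exactly $k$ pulls.

Under the first-half losses, these $k$ pulls take expected time $\sum_{j<k}(1+e^{z_j})=z_k/(\gamma\theta)=o(T)$. So pull $k+1$ occurs in the first half with probability at least $1-e^{-1/4}-o(1)\ge1/5$. That pull raises the log-odds above $\gamma T/2$.

In the second half, the log-odds fall by at most $2\gamma$ per round while $p_2\ge1/2$. Thus $p_2\ge1/2$ for at least $T/4$ rounds, and $\mathcal R_2\ge MT/40$. ∎
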